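\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\val}{\operatorname{val}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{\bf Exact Multimarginal Optimal Transport\\ in Linear Time for Many Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multimarginal optimal transport (MOT) between $m$ distributions on
$n$ points with an arbitrary real cost tensor $C$. For $m\ge 11$, we give a
Las Vegas algorithm that finds an $\eps$-optimal plan in expected time
$O\big(n^m(1+2^{-m^c}\min\{n,\|C\|_\infty/\eps\})\big)$, where $c>0$ is an
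absolute constant and $\eps=0$ is allowed. No logarithms and no factors in $m$
are hidden. Thus, as soon as $m$ exceeds a fixed power of $\log n$, an
\emph{exactly} optimal plan is found in time $O(n^m)$, which is best possible.
In this regime, each further instance with the same cost and new marginals is
solved exactly in sublinear time. The main tool is a data structure, built in
linear time, that lists the violated dual constraints without reading most of
the tensor.
\end{abstract}

\section{Introduction}\label{sec:intro}

Couplings of several probability measures appear in Wasserstein barycenters
\cite{AC11,BCC15}, in matching models and in density functional theory; see
\cite{Pass15}. For $m$ measures with $n$ atoms each, the multimarginal optimal
transport (MOT) problem asks for a nonnegative tensor $X$ with the given
marginals that minimizes
\[
  \sum_{i_1,\dots,i_m} C_{i_1\dots i_m}X_{i_1\dots i_m}.
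\]
The cost tensor has $n^m$ entries. The basic complexity question is how much
more expensive it is to solve the problem than to read it.

Tupitsa, Dvurechensky, Gasnikov and Uribe \cite{TDGU20} found a plan with
additive error $\eps$ in $\widetilde O(m^3n^{m+1/2}\|C\|_\infty/\eps)$
operations by accelerated alternating minimization. Lin, Ho, Cuturi and Jordan
\cite{LHCJ22} analyzed Sinkhorn-type methods, which are better in $n$ and worse
in $\eps$. The best first-order bound in the literature, to our knowledge, is
$\widetilde O(m^2n^m\|C\|_\infty/\eps)$, due to Augustino et al.\ \cite{Aug26}.
They also observe that the interior point method of \cite{LS19} reaches high
accuracy in $\widetilde O(\mathrm{poly}(m)\,n^{m+1/2})$ operations. For an exact
solution and large enough $m$, a direct application of Clarkson's algorithm
\cite{Cla95} takes $O(mn^{m+1})$ operations. All these methods sweep the whole
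tensor many times. A sweep can be replaced by a fast oracle when the cost has
special structure \cite{AB23}.

We show that a sweep can be replaced by a faster oracle for \emph{every} cost
tensor, after a preprocessing stage that takes only linear time. This has three
consequences, in which $c>0$ is an absolute constant.
\begin{itemize}
\item For all $m\ge11$, $n\ge2$ and $\eps\ge0$, a plan with exact marginals and
additive error at most $\eps$ can be found in expected time
\[
  O\Big(n^m\big(1+2^{-m^c}\min\{n,\|C\|_\infty/\eps\}\big)\Big).
\]
\item If $m\ge(2\log_2n)^{1/c}$, the problem is solved exactly in expected time
$O(n^m)$, for arbitrary real costs and marginals, degenerate or not. In this
regime the entire factor $m^3n^{1/2}\|C\|_\infty/\eps$ of \cite{TDGU20}
disappears, along with the logarithms, and the bound is optimal.
\item In the same regime, every further instance with the same cost and new
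marginals is solved exactly in expected time $O(n^m2^{-m^c/2})$.
\end{itemize}
The gain grows with the number of marginals. For fixed $m$ it amounts only to
removing logarithms from the first-order bound of \cite{Aug26}.

The data structure follows a plan that Larsen and Williams \cite{LW17} used for
online Boolean matrix-vector products: keep a few queries whose answers are
known, and inspect a new query only where these say nothing. Their method was
extended in \cite{BT17} to $(\min,+)$ products with few distinct matrix entries.
We need arbitrary real entries, and we can afford to read each entry only $O(1)$
times on average. The stored queries must therefore be chosen in advance, so that
they serve all future dual points. We show that this is possible because a dual
point has few degrees of freedom on a small box of the tensor. The choice uses a
sampling argument from committee selection \cite{ELS15,CJMW19}, and the stored
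queries are evaluated by the polynomial method of \cite{Wil14a,CW16}. The outer
loop is Clarkson's \cite{Cla95}. Its analysis for $\eps>0$ is close to Assadi's
argument for matchings \cite{Ass24}.

Section~\ref{sec:problem} introduces a restricted problem and its dual.
Section~\ref{sec:design} develops the outer loop and the data structure.
Section~\ref{sec:complexity} proves the complexity bounds and compares them with
earlier ones, and Section~\ref{sec:conclusions} concludes.

\section{The Restricted MOT Problem}\label{sec:problem}

Let $n\ge2$, $[n]=\{1,\dots,n\}$, $N=n^m$ and $d=mn$. Tensors are indexed by
$i=(i_1,\dots,i_m)\in[n]^m$. We write $p_k(X)\in\R^n$ for the $k$-th marginal of
$X$, and $X(S)=\sum_{i\in S}X_i$. Given a tensor $C\ge0$ and probability vectors
$p_1,\dots,p_m\in\R^n_+$, the MOT problem is
\begin{equation}\label{eq:mot}
  \OPT=\min\{\la C,X\ra:\ X\ge0,\ p_k(X)=p_k\ \text{for all }k\in[m]\}.
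\end{equation}
An \emph{$\eps$-solution} is a feasible $\widehat X$ with
$\la C,\widehat X\ra\le\OPT+\eps$. We output it as a list of its nonzero
entries. Since \eqref{eq:mot} has $d$ equations, it has an optimal solution
$X^*$ with at most $d$ nonzero entries.

Time is measured on the real RAM. Arithmetic operations and comparisons on
reals have unit cost. So do arithmetic and bitwise operations on integers of
$O(\log N)$ bits, which is the length of an index into $C$, and drawing such an
integer at random. All implied constants are absolute.

For $U=(u_1,\dots,u_m)\in\R^d$, put
\[
  U(i)=\sum_{k=1}^m[u_k]_{i_k},\qquad V(U)=\{i\in[n]^m:\ U(i)>C_i\}.
\]
The elements of $V(U)$ are the \emph{violators} of $U$. By accumulating partial
sums, all the values $U(i)$ can be computed in time $O(\sum_kn^k)=O(N)$.

For $S\subseteq[n]^m$, the \emph{restricted problem} allows transport only on
$S$ and charges $\|C\|_\infty$ per unit of mass left behind:
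\begin{equation}\label{eq:primal}
  \val(S)=\min\Big\{\la C,X\ra+\frac{\|C\|_\infty}{m}\sum_{k=1}^m\one^\top\xi_k:\
  X\ge0,\ \operatorname{supp}X\subseteq S,\ \xi_k\ge0,\ p_k(X)+\xi_k=p_k\Big\}.
\end{equation}
This is the packing relaxation of \cite{BJKS18,Qua19,Aug26}, restricted to $S$.

\begin{lemma}\label{lem:dual}
Problem \eqref{eq:primal} has an optimal solution, and
\begin{equation}\label{eq:dual}
  \val(S)=\max\Big\{\sum_{k=1}^mp_k^\top u_k:\ U(i)\le C_i\ \text{for }i\in S,\quad
  u_k\le\frac{\|C\|_\infty}{m}\one\ \text{for }k\in[m]\Big\}.
\end{equation}
Problem \eqref{eq:dual} has a lexicographically largest optimal solution. Each of
its feasible points satisfies $U(i)-C_i\le\|C\|_\infty$ for all $i\in[n]^m$.
\end{lemma}

\begin{proof}
The feasible set of \eqref{eq:primal} is compact and contains $X=0$,
$\xi_k=p_k$, so \eqref{eq:dual} follows by linear programming duality. The
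optimal face of \eqref{eq:dual} is a nonempty polyhedron on which every
coordinate is bounded above. Hence the coordinates can be maximized one after
another. Finally, $U(i)\le\|C\|_\infty$ and $C_i\ge0$.
\end{proof}

Known algorithms solve the restricted problem exactly in time linear in $|S|$,
up to factors polynomial in $d$.

\begin{lemma}\label{lem:solver}
Optimal solutions of \eqref{eq:primal} and \eqref{eq:dual}, the former with
$O(d^2)$ nonzero entries, can be computed in expected time
$O\big((md|S|+d^{10.8})\log N\big)$.
\end{lemma}

\begin{proof}
We combine two results. First, Clarkson's reweighting algorithm
\cite{Cla95,GW96} finds the lexicographic optimum of \eqref{eq:dual} in an
expected number of $O(d\log N)$ iterations. An iteration samples a set
$S'\subseteq S$ of size $O(d^2)$, finds the lexicographic optimum for $S'$, and
tests it against $S$ in time $O(m|S|)$. In the last iteration no constraint of
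$S$ is violated. Then $\val(S')=\val(S)$, so a primal optimum for $S'$ is also
optimal for $S$.

Second, let $A\in\{0,\pm1\}^{d\times s}$ have rank $d$, and consider a feasible
and bounded program $\min\{q^\top x:Ax=h,\ x\ge0\}$ with real $q,h$. The
real-number version \cite[Theorem~1.2]{DNV20} of Tardos's algorithm \cite{Tar86}
finds optimal primal and dual solutions in
$O(ds^{3.38}\log^2s\,\log(\bar\chi_A+s))$ operations. Here the condition number
$\bar\chi_A$ is at most $s$ times the largest absolute subdeterminant of $A$, so
$\bar\chi_A\le s\cdot d!$. For $s=O(d^2)$ the cost is $O(d^{8.8})$.

This applies to \eqref{eq:primal} for $S'$. By complementary slackness, we get
the dual optimal face by adding the reverse inequality for every constraint in
the support of the primal optimum. Maximizing a coordinate over this face is the
dual of a program of the same kind. After $d$ such steps we have the
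lexicographic optimum. Each iteration therefore costs $O(m|S|+d^{9.8})$.
\end{proof}

We also use the following standard facts.
\begin{itemize}
\item[(F1)] Any $h$ affine functions on $\R^k$ have at most
$\sum_{j\le k}2^j\binom hj\le(2h+1)^k$ sign patterns.
\item[(F2)] \cite{VC71} Suppose a family of subsets of a finite set has at most
$\Pi$ traces on any $2s$ points, and let $s\ge2/\eta^2$. Draw $s$ independent
uniform points. With probability at least $1-4\Pi e^{-s\eta^2/8}$, the sample
frequency of every member of the family is within $\eta$ of its density.
\item[(F3)] \cite{AGHP92} In time $(T/\eta)^{O(1)}$ one can construct a multiset
$\Sigma$ of $O(T^2/\eta^2)$ vectors in $\{0,1\}^T$ such that
$|\sum_{\sigma\in\Sigma}(-1)^{\sigma^\top x}|\le\eta|\Sigma|$ for every nonzero
$x\in\{0,1\}^T$.
\item[(F4)] \cite{Cop82} There is an integer $\nu\ge1$ with the following
property. For all large $P$ and $\rho\le P^{0.1}$, the product of a
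$P\times\rho$ and a $\rho\times P$ matrix with entries in $\{0,\dots,P\}$ is
computed by a Boolean circuit with at most $P^2\log_2^\nu P$ gates of fan-in at
most two. The circuit can be constructed in time $P^{O(1)}$. (This form of
Coppersmith's theorem follows from its multitape Turing machine implementation in
\cite[Appendix~C]{Wil14b} and the simulation in \cite{PF79}.)
\end{itemize}

\section{Algorithm Design Based on Constraint Generation}\label{sec:design}

We first reduce MOT to listing the violators of a few dual points, each of which
has few violators. We then build the data structure for this task.

\subsection{General constraint generation scheme}

\begin{algorithm}[ht]
\caption{Constraint Generation}\label{alg:cg}
\begin{algorithmic}[1]
\REQUIRE An integer $0\le K\le d$.
\STATE Let $S_0$ consist of $\lceil(d+2)\sqrt N\ln(2N+1)\rceil$ independent
uniform draws from $[n]^m$.
\FOR{$j=0,\dots,K$}
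\STATE Compute optimal solutions $X^j$ and $U^j$ of \eqref{eq:primal} and
\eqref{eq:dual} for $S=S_j$, by Lemma~\ref{lem:solver}.
\STATE Set $S_{j+1}=S_j\cup V(U^j)$.
\ENDFOR
\ENSURE $X^K$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rounds}
In every run of Algorithm~\ref{alg:cg},
$\val(S_K)\le\OPT+\|C\|_\infty/(K+1)$. If $K=d$, then $\val(S_K)\le\OPT$.
\end{lemma}

\begin{proof}
Put $V_j=V(U^j)$. Since $V_j$ is disjoint from $S_j$ and contained in $S_{j+1}$,
the sets $V_0,\dots,V_K$ are pairwise disjoint. The value $\val(S)$ does not
increase when $S$ grows, and $X^*$ has marginals $p_k$. So
Lemma~\ref{lem:dual} gives, for every $j\le K$,
\[
  \val(S_K)-\OPT\le\val(S_j)-\OPT=\sum_iX_i^*\big(U^j(i)-C_i\big)
  \le\|C\|_\infty X^*(V_j).
\]
Some $j$ has $X^*(V_j)\le1/(K+1)$. If $K=d$, one of the $d+1$ sets $V_j$ misses
the support of $X^*$.
\end{proof}

\begin{lemma}\label{lem:net}
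With probability at least $1-N^{-2}$, every $U\in\R^d$ without violators in
$S_0$ has $|V(U)|\le\sqrt N$.
\end{lemma}

\begin{proof}
By (F1) there are at most $(2N+1)^d$ distinct sets $V(U)$. A fixed set with more
than $\sqrt N$ elements is missed by each draw with probability at most
$e^{-1/\sqrt N}$, and by all draws with probability at most $(2N+1)^{-d-2}$. A
union bound finishes the proof.
\end{proof}

\subsection{Splitting the tensor into boxes}\label{sec:boxes}

With $\nu$ from (F4), define
\begin{equation}\label{eq:param}
  \delta=\frac1{2\nu+3},\quad z=\lfloor m^\delta\rfloor,\quad Z=2^z,\quad
  \tau=4z,\quad T=2^\tau=Z^4,\quad r=800\tau^2.
\end{equation}
Our goal is to list violators $Z$ times faster than by a sweep. For bounded $m$
we have $Z=O(1)$ and a sweep suffices. Until Theorem~\ref{thm:oracle} we
therefore assume that $m\ge m_0$, where $m_0$ is a sufficiently large absolute
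constant.

Write an index as $i=(I,J)$, with a \emph{row} $I\in[n]^{m-r}$ and a
\emph{column} $J\in[n]^r$. There are $M=n^{m-r}$ rows. Partition $[n]$ into
groups of two or three elements. A \emph{box} is a product of $r$ groups, so the
boxes partition the columns. A box has $B$ columns, where $2^r\le B\le3^r$, and
cuts out an $M\times B$ matrix $(C_{IJ})$. The sizes $MB$ of these matrices add
up to $N$. Given the offsets of the $B$ columns, each entry is accessed in
constant time.

We have $\log B=\Theta(z^2)$, $r\log B=O(z^4)=O(m^{4/5})$ and
$z^{2\nu+1}=o(m)$. Hence, for $m\ge m_0$,
\begin{equation}\label{eq:scales}
  z^{O(1)}\le Z,\qquad T^{O(1)}\le B,\qquad B^{O(r)}\le2^{m/4},\qquad
  M\ge2^{m/2},\qquad \Big\lfloor\frac m{13\tau}\Big\rfloor\ge\log_2^\nu B,
\end{equation}
where the implied constants are the finitely many absolute constants used below.

Fix a box. On its matrix a dual point has the form
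\[
  U(I,J)=a_I+b_J(v).
\]
Here $a_I$ is the sum of the first $m-r$ terms of $U(I,J)$. The vector
$v\in\R^D$, with $D\le3r$, consists of those entries of $u_{m-r+1},\dots,u_m$
that belong to the groups of the box. The linear form $b_J(v)$ is the sum of the
$r$ coordinates of $v$ selected by $J$. Define
\begin{equation}\label{eq:f}
  f_{IJ}(v)=b_J(v)+\min_{J'}\big(C_{IJ'}-b_{J'}(v)\big),
\end{equation}
where $J'$ ranges over the box. Then $f_{IJ}(v)\le C_{IJ}$. Moreover,
\begin{equation}\label{eq:row}
  a_I+b_J(v)\le f_{IJ}(v)\quad\text{if row $I$ of the box contains no violator of $U$.}
\end{equation}

\subsection{Bound for the number of records}

Given \emph{reference vectors} $v^1,v^2,\ldots\in\R^D$, call an entry $e=(I,J)$ a
\emph{record} of $v$ if $f_e(v)>\max_tf_e(v^t)$. The next lemma chooses the
references so that no $v$ has many records.

\begin{lemma}\label{lem:records}
In time $B^{O(r)}$, a randomized algorithm computes
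$v^1,\dots,v^{T-1}\in\R^D$ such that, with probability at least $1-1/Z$, every
$v\in\R^D$ has at most $MB/Z^2$ records.
\end{lemma}

\begin{proof}
Draw a multiset $\mathcal S$ of $B$ independent uniform entries of the matrix.
Consider the arrangement in $\R^D$ formed by the coordinate hyperplanes and the
hyperplanes
\[
  C_{IJ}-b_J(v)=C_{IJ'}-b_{J'}(v),
\]
where $J\ne J'$ and $I$ is the row of a sampled entry. There are at most $B^3$
hyperplanes. So the set $\mathcal K$ of vertices has at most $B^{3D}$ elements,
and it can be enumerated in time $B^{O(r)}$ by solving linear systems.

\emph{Step 1: vertices.} Initially all vertices are alive and there are no
references. Repeat the following round $L=\lceil3D\log_2B\rceil+z+1$ times, or
until no vertex is alive. Draw $2Z^3$ independent uniform living vertices and add
them to the references. Then kill every vertex whose records form at most a
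$Z^{-3}$ fraction of $\mathcal S$. This takes time $B^{O(r)}$ in total. It
produces at most $2Z^3L<T$ references, because $L=O(z^4)$. We repeat one of them
to have exactly $T-1$.

To analyze a round, let $v$ be one more independent uniform living vertex. For a
fixed $e$, symmetry shows that $f_e(v)$ strictly exceeds the values of $f_e$ at
all $2Z^3$ drawn vertices with probability at most $1/(2Z^3+1)$. By Markov's
inequality, $v$ survives the round with probability at most $1/2$. So the
expected number of living vertices at least halves in each round. With
probability at least $1-|\mathcal K|2^{-L}\ge1-1/(2Z)$, none is alive at the end.
Assume this happens. Adding references creates no records, so the records of every
vertex form at most a $Z^{-3}$ fraction of $\mathcal S$.

\emph{Step 2: arbitrary $v$.} Any $v\in\R^D$ lies in the closure of a
full-dimensional cell of the arrangement. This polyhedron is contained in an
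orthant, so it is pointed, and its vertices belong to $\mathcal K$. By the
Minkowski--Weyl and Carath\'eodory theorems, $v$ is a convex combination of at
most $D+1$ vertices $y^j$ plus a recession direction of the cell. For
$e\in\mathcal S$, the function $f_e$ is affine on the closed cell and bounded
above by $C_e$. It therefore does not increase along the recession direction,
and
\[
  f_e(v)\le\max_jf_e(y^j).
\]
Thus every record of $v$ in $\mathcal S$ is a record of some $y^j$. These entries
form at most a $(D+1)Z^{-3}\le Z^{-2}/2$ fraction of $\mathcal S$.

\emph{Step 3: all entries.} Consider the family of all sets
$\{e:f_e(v)>\max_{t<T}f_e(v^t)\}$ as $(v,v^1,\dots,v^{T-1})$ ranges over
$\R^{TD}$. It does not depend on $\mathcal S$. Each $f_e$ is a minimum of $B$
affine functions. So membership of $e$ is determined by the signs of at most
$TB^2$ affine functions on $\R^{TD}$, namely the differences between a piece of
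$f_e(v)$ and a piece of some $f_e(v^t)$. By (F1), the family has at most
$(4TB^3+1)^{TD}$ traces on $2B$ entries. Apply (F2) with $\eta=Z^{-2}/2$. By
\eqref{eq:scales}, the failure probability is at most
\[
  4(4TB^3+1)^{TD}\exp\big(-B/(32Z^4)\big)\le1/(2Z).
\]
Outside the two failure events, the records of every $v$ have density at most
$Z^{-2}$.
\end{proof}

\subsection{Bound for the cost of evaluating an envelope}

For $\alpha\in\R^{M\times T}$ and $\beta\in\R^{B\times T}$, the \emph{leader}
$\lambda(I,J)$ is the smallest $t\in[T]$ that maximizes $\alpha_{It}+\beta_{Jt}$.
The following lemma computes a statistic of the leaders over a whole chunk of a
row in amortized constant time. Its proof adapts the derandomized polynomial
method of Chan and Williams \cite{CW16}. It also uses the comparison of
differences from \cite{Fre76} and the bucketing from \cite{Mat91}.

\begin{lemma}\label{lem:envelope}
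Let $w_1,\dots,w_T\in\{0,\dots,T\}$, and let the $B$ columns be partitioned into
$P$ nonempty chunks of at most $T$ columns each. Given $\alpha$ and $\beta$, the
numbers
\[
  F_{IQ}=\sum_{J\in Q}w_{\lambda(I,J)}
\]
for all rows $I$ and chunks $Q$ can be computed deterministically in time
$O(MP)$.
\end{lemma}

\begin{proof}
Note that $B/T\le P\le B$. By \eqref{eq:scales}, any computation of cost
$B^{O(1)}$ that is done once takes time $O(M)$.

\emph{Step 1: bucketing.} For $s,t\in[T]$, let $x_{ts}(I,J)=1$ if
\[
  \beta_{Js}-\beta_{Jt}>\alpha_{It}-\alpha_{Is},
\]
or if equality holds and $s<t$. Otherwise let $x_{ts}(I,J)=0$. Then
$\lambda(I,J)=t$ exactly when the vector $x_t(I,J)=(x_{ts}(I,J))_{s\in[T]}$ is
zero.

For each pair $(t,s)$, sort the columns by $\beta_{Js}-\beta_{Jt}$. Cut the
sorted list into $H=T^5$ nonempty buckets of at most $2B/H$ consecutive columns,
and let $J_{tsh}$ be the first column of bucket $h$. Define
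\begin{equation}\label{eq:bucket}
  \tilde x_{ts}(I,J)=\sum_{h=1}^Hx_{ts}(I,J_{tsh})\,
  \one[J\text{ is in bucket $h$ of }(t,s)]\in\{0,1\},
\end{equation}
and let $\tilde x_t=(\tilde x_{ts})_{s\in[T]}$ and
\[
  \widetilde F_{IQ}=\sum_{J\in Q}\sum_{t=1}^Tw_t\,\one[\tilde x_t(I,J)=0].
\]
For fixed $I$, the function $x_{ts}(I,\cdot)$ is nondecreasing along the sorted
list. So it can differ from $\tilde x_{ts}(I,\cdot)$ only in the last bucket whose
first column has value zero. For each row, we find these buckets in time
$O(T^2H)$. Their union has at most $2T^2B/H$ columns. For each of these columns,
we compute its contributions to $F$ and to $\widetilde F$ directly in time
$O(T^2)$. This yields one row of $F-\widetilde F$ in time $O(T^7+B/T+P)=O(P)$. It
remains to compute $\widetilde F$.

\emph{Step 2: a factorization.} Take $\Sigma$ from (F3) with $\eta=1/(4T^3)$, so
that $|\Sigma|\le T^9$. Put
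\[
  g(x)=\sum_{\sigma\in\Sigma}(-1)^{\sigma^\top x},\qquad
  G_{IQ}=\sum_{J\in Q}\sum_{t=1}^Tw_t\,g\big(\tilde x_t(I,J)\big).
\]
The weights in the double sum add up to at most $T^3$. Hence
$|G_{IQ}/|\Sigma|-\widetilde F_{IQ}|\le1/4$ and $|G_{IQ}|\le T^{12}$. With
$\ell=13\tau$, the residue of $G_{IQ}$ modulo $2^\ell=T^{13}$ therefore determines
$\widetilde F_{IQ}$ in constant time.

Identify $\sigma$ with its support. For $x\in\{0,1\}^T$,
\[
  g(x)=\sum_{\sigma\in\Sigma}\prod_{s\in\sigma}(1-2x_s)
  \equiv\sum_{A\subseteq[T],\ |A|<\ell}(-2)^{|A|}\,
  |\{\sigma\in\Sigma:A\subseteq\sigma\}|\prod_{s\in A}x_s\pmod{2^\ell}.
\]
Substitute \eqref{eq:bucket} and expand. A term is indexed by $t$, $A$ and a
choice of buckets $(h_s)_{s\in A}$. It is the product of
$\prod_{s\in A}x_{ts}(I,J_{tsh_s})$, which depends only on $I$, and an integer
that depends only on $J$. Summing over $J\in Q$ affects only the second factor.
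Consequently
\[
  G\equiv\Phi\Psi\pmod{2^\ell},\qquad
  \Phi\in\{0,1\}^{M\times\rho},\quad
  \Psi\in\{0,\dots,2^\ell-1\}^{\rho\times P},
\]
where
\[
  \rho\le T\cdot T^{\ell-1}H^{\ell-1}\le T^{6\ell}=2^{78\tau^2}\le P^{0.1},
\]
because $P\ge B/T\ge2^{800\tau^2-\tau}$. Also $2^\ell\le P$. We compute $\Psi$ in
time $B^{O(1)}$ and each row of $\Phi$ in time $O(\rho\ell)=O(P)$.

\emph{Step 3: multiplication.} Cut $\Phi$ into tiles of $P$ rows, padding with
zero rows. Every tile is multiplied by $\Psi$ using the same circuit from (F4). We
evaluate this circuit on $\Lambda=\lfloor m/\ell\rfloor$ tiles at once. Each wire
is represented by an $m$-bit integer, which fits in a word since
$m\le\log_2N$. Bit $j\ell$ holds the value of the wire for tile $j$, where
$0\le j<\Lambda$, and the other bits are zero. A gate then costs $O(1)$ bitwise
operations.

For each entry of the product, shift and add the words of its $\ell$ lowest output
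bits. In the resulting word, the $j$-th field of $\ell$ bits is the required
residue for tile $j$, and it is read in constant time. Loading the inputs,
evaluating the gates, assembling the words and reading the fields cost
\[
  O\big(\Lambda P\rho\ell+P^2\log_2^\nu P+\ell P^2+\Lambda P^2\big)=O(\Lambda P^2),
\]
since $\Lambda\ge\log_2^\nu B\ge\ell$ by \eqref{eq:scales}. As
$\Lambda P\le mB\le M$, there are at most $2M/(\Lambda P)$ batches. The total
time is $O(MP)$.
\end{proof}

\subsection{Listing the violated constraints}

Algorithm~\ref{alg:oracle} builds from the references an envelope $E$ that lies
below $C$ except on a short list $\mathcal L$. Outside this list, a constraint
can be violated only where the dual point rises above $E$.

\begin{algorithm}[ht]
\caption{Listing Violators (both parts are run for every box)}\label{alg:oracle}
\begin{algorithmic}[1]
\item[] \textbf{Preprocessing}
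\STATE Compute $v^1,\dots,v^{T-1}$ by Lemma~\ref{lem:records}. Set
$\beta_{Jt}=b_J(v^t)$ for $t<T$.
\STATE Draw a multiset $\mathcal J$ of $TZ$ independent uniform columns of the
box. Set $\alpha_{It}=\min_{J\in\mathcal J}(C_{IJ}-\beta_{Jt})$ for $t<T$.
\STATE Compute $E_{IJ}=\max_{t<T}(\alpha_{It}+\beta_{Jt})$ for all $I,J$. Store
$\alpha$, $\beta$ and $\mathcal L=\{(I,J):C_{IJ}<E_{IJ}\}$.
\STATE Partition the columns into $\lceil B/Z\rceil$ chunks of at most $Z$
columns.
\item[] \textbf{Query $U$}
\STATE For every row $I$ and chunk $Q$, count the $J\in Q$ with
$U(I,J)>E_{IJ}$.
\STATE Test $U(I,J)>C_{IJ}$ on $\mathcal L$ and on every set $\{I\}\times Q$ with
a positive count. Report the violators found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oracle}
For all $m,n\ge2$, any tensor $C$ can be preprocessed in expected time $O(N)$ so
that, for every $U\in\R^d$, the set $V(U)$ is computed without error in time
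\[
  O\big(\Gamma+2^{m/4}|V(U)|\big).
\]
Here $\Gamma$ is a random variable that depends only on the preprocessing, and
$\mathbb E\,\Gamma=O(N/Z)$.
\end{theorem}

\begin{proof}
For $m<m_0$ we sweep the tensor and take $\Gamma=N$. For $m\ge m_0$ we use
Algorithm~\ref{alg:oracle}.

\emph{Preprocessing.} For one box, line~1 costs $B^{O(r)}=O(M)$ and line~2 costs
$O(MT^2Z)=O(MB)$. For line~3, let the $T$-th columns of $\alpha$ and $\beta$ be
copies of the first. Lemma~\ref{lem:envelope} with one-column chunks and $w_t=t$
returns all leaders, and hence all $E_{IJ}$, in time $O(MB)$. The sum over the
boxes is $O(N)$.

Condition on the references, and fix $I$ and $t$. By symmetry, a uniform column
$J$ independent of $\mathcal J$ satisfies $C_{IJ}-\beta_{Jt}<\alpha_{It}$ with
probability at most $1/(TZ+1)$. Summing over $I$ and $t$ gives
$\mathbb E|\mathcal L|\le MB/Z$. Call a box \emph{bad} if the conclusion of
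Lemma~\ref{lem:records} fails for it, and define
\[
  \Gamma=\frac NZ+\sum_{\text{boxes}}|\mathcal L|+\sum_{\text{bad boxes}}MB.
\]
Then $\mathbb E\,\Gamma\le3N/Z$.

\emph{Correctness.} A violator outside $\mathcal L$ satisfies
$U(I,J)>C_{IJ}\ge E_{IJ}$, so its chunk has a positive count. Hence line~6 finds
every violator, even in a bad box. A table of marks, allocated once and unmarked
after each query, prevents duplicates at constant cost per violator.

\emph{Query time.} The numbers $a_I$ are computed once, in time $O(M)=O(N/Z)$.
For line~5, set $\alpha_{IT}=a_I$, $\beta_{JT}=b_J(v)$, $w_T=1$ and $w_t=0$ for
$t<T$. Ties go to the smaller index, so the leader is $T$ exactly when
$U(I,J)>E_{IJ}$. Lemma~\ref{lem:envelope} thus gives the counts in time
$O(MB/Z)$ per box.

In line~6, the lists $\mathcal L$ and the bad boxes cost $O(\Gamma)$. At most
$|V(U)|$ pairs of a box and a row contain a violator. Each costs $O(B)$, and
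$B\le2^{m/4}$. Consider finally a box that is not bad, and a row $I$ of it
without a violator. If $U(I,J)>E_{IJ}$, then \eqref{eq:row} gives
\[
  f_{IJ}(v)\ge U(I,J)>E_{IJ}\ge\max_{t<T}f_{IJ}(v^t).
\]
The last inequality holds because the minimum defining $\alpha_{It}$ is taken over
a subset of the columns in \eqref{eq:f}. So $(I,J)$ is a record of $v$. Such rows
therefore have at most $MB/Z^2$ chunks with a positive count in total, and testing
these costs $O(MB/Z)$. Summing over the boxes completes the proof.
\end{proof}

\subsection{Completion to a feasible plan}

The output of Algorithm~\ref{alg:cg} may leave some mass behind. The north-west
corner rule transports it.

\begin{lemma}\label{lem:complete}
Given an optimal solution $(X,\xi_1,\dots,\xi_m)$ of \eqref{eq:primal}, one can
increase at most $d$ entries of $X$, in time $O(md)$, to obtain a feasible point
$\widehat X$ of \eqref{eq:mot} with $\la C,\widehat X\ra\le\val(S)$.
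\end{lemma}

\begin{proof}
All $\xi_k$ have the same mass $\mu=1-\|X\|_1$. While their common mass is
positive, let $i_k$ be the first positive coordinate of $\xi_k$. Add
$\min_k[\xi_k]_{i_k}$ to $X_{i_1\dots i_m}$ and subtract it from every
$[\xi_k]_{i_k}$. Each step keeps the masses equal and makes some coordinate zero,
so there are at most $d$ steps. The added cost is at most $\|C\|_\infty\mu$, which
is the penalty term in \eqref{eq:primal}.
\end{proof}

\section{Complexity of Multimarginal OT}\label{sec:complexity}

Algorithm~\ref{alg:main} puts the pieces together. We read $\|C\|_\infty/\eps$ as
$+\infty$ when $\eps=0$.

\begin{algorithm}[ht]
\caption{Exact or Approximate MOT}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Cost $C$, marginals $p_1,\dots,p_m$, accuracy $\eps\ge0$.
\STATE Compute $\|C\|_\infty$ and preprocess $C$ by Theorem~\ref{thm:oracle}.
\STATE Run Algorithm~\ref{alg:cg} with
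$K=\min\{d,\lfloor\|C\|_\infty/\eps\rfloor\}$, computing the sets $V(U^j)$ by
Theorem~\ref{thm:oracle}.
\STATE Complete $X^K$ to $\widehat X$ by Lemma~\ref{lem:complete}.
\ENSURE $\widehat X$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:main} always returns an $\eps$-solution of \eqref{eq:mot} with
$O(d^2)$ nonzero entries.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:solver} and~\ref{lem:complete}, $\widehat X$ is feasible, has
$O(d^2)$ nonzero entries, and costs at most $\val(S_K)$. Either $K=d$ or
$K+1>\|C\|_\infty/\eps$. In both cases Lemma~\ref{lem:rounds} gives
$\val(S_K)\le\OPT+\eps$.
\end{proof}

We can now prove our main result. Let $c=\delta/2$, with $\delta$ from
\eqref{eq:param}.

\begin{theorem}\label{thm:main}
Let $m\ge11$, $n\ge2$, $\eps\ge0$ and $\kappa=\min\{n,\|C\|_\infty/\eps\}$.
Algorithm~\ref{alg:main} finds an $\eps$-solution of the MOT problem in expected
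time
\[
  O\Big(n^m\big(1+\kappa\,2^{-m^c}\big)\Big).
\]
More precisely, line~1 depends only on $C$ and takes expected time $O(n^m)$, and
the other lines take expected time $O\big((1+\kappa)\,n^m2^{-m^c}\big)$.
\end{theorem}

\begin{proof}
The bound for line~1 is part of Theorem~\ref{thm:oracle}. Since $m\ge11$ and
$n\ge2$,
\begin{equation}\label{eq:small}
  n^{11}\le2^{11-m}N,\qquad n^3\sqrt N\le2^{3-m/2}N.
\end{equation}

Suppose first that $S_0$ has the property in Lemma~\ref{lem:net}. Then
$|V(U^j)|\le\sqrt N$ and $|S_j|=O(d\sqrt N\log N)$ for all $j$. By
Lemma~\ref{lem:solver} and \eqref{eq:small}, one restricted problem is solved in
expected time
\[
  O\big(md^2\sqrt N\log^2N+d^{10.8}\log N\big)
  =O\big(m^5n^3\sqrt N+m^{12}n^{11}\big)=O\big(2^{-m/4}N\big).
\]
The same bound covers drawing $S_0$ and the completion. One query costs
$O(\Gamma+2^{m/4}\sqrt N)=O(\Gamma+2^{-m/4}N)$.

If $S_0$ lacks the property, we use $|S_j|\le N$ and $|V(U^j)|\le N$. An
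iteration then takes expected time $O(N^2)$. This case has probability at most
$N^{-2}$, so it adds $O(1)$ to the expected cost of an iteration.

Since $\mathbb E\,\Gamma=O(N/Z)$ and $Z=O(2^{m/4})$, lines~2 and~3 take expected
time $O((K+1)N/Z)$. Finally, $K+1\le m(1+\kappa)$ and
$m/Z\le2m\,2^{-m^{2c}}=O(2^{-m^c})$.
\end{proof}

\begin{corollary}\label{cor:exact}
If $m\ge(2\log_2n)^{1/c}$, an exactly optimal plan is found in expected time
$O(n^m)$. After that, an exactly optimal plan for the same cost and any other
marginals is found in expected time $O(n^m2^{-m^c/2})$.
\end{corollary}

\begin{proof}
The hypothesis gives $n\le2^{m^c/2}$, and also $m\ge11$ because $c\le1/10$. Apply
Theorem~\ref{thm:main} with $\eps=0$, running line~1 only once.
\end{proof}

The new marginals may depend on earlier answers, since Theorem~\ref{thm:oracle}
holds for all $U$ simultaneously.

The term $n^m$ is necessary. For bounded-error algorithms and fixed $m$, a lower
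bound $\Omega(n^m/\log^2n)$ is proved in \cite{Aug26}. For algorithms that never
err, an elementary argument gives a bound that is uniform in $m$ and $n$.

\begin{lemma}\label{lem:lower}
Let $m\ge3$ and $0\le\eps<1/2$. Suppose an algorithm always returns an
$\eps$-solution for uniform marginals and costs in $\{0,1\}$. Then each of its
runs on the all-ones tensor reads at least $N/4$ entries.
\end{lemma}

\begin{proof}
Suppose that a run reads fewer entries and returns $\widehat X$. The diagonals
$\{i+j\one \bmod n:j\in[n]\}$ partition $[n]^m$ into $n^{m-1}$ sets, and the
uniform distribution on each diagonal is feasible. Let $\theta(\Delta)$ be the
fraction of unread entries on a diagonal $\Delta$. By averaging, some $\Delta$
satisfies
\[
  \theta(\Delta)-\widehat X(\Delta)\ge3/4-n^{1-m}\ge1/2.
\]
Change the unread entries of $\Delta$ to zero. With the same random choices the
algorithm still returns $\widehat X$. Its cost is at least
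$1-\widehat X(\Delta)$, whereas $\OPT\le1-\theta(\Delta)$. This is a
contradiction.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Method & Time divided by $n^m$\\
\midrule
Accelerated alternating minimization \cite{TDGU20} & $\widetilde O(m^3n^{1/2}/\eps)$\\
Sinkhorn \cite{LHCJ22} & $\widetilde O(m^3/\eps^2)$\\
Accelerated Sinkhorn \cite{LHCJ22} & $\widetilde O(m^3n^{1/3}/\eps^{4/3})$\\
Box-simplex \cite{Aug26} & $\widetilde O(m^3/\eps)$\\
Packing \cite{Aug26} & $\widetilde O(m^2/\eps)$\\
Interior point \cite{LS19,Aug26} & $\widetilde O(\mathrm{poly}(m)\,n^{1/2})$\\
Clarkson's algorithm with sweeps \cite{Cla95}, exact & $O(mn)$\\
\midrule
Theorem~\ref{thm:main} & $O(1+2^{-m^c}\min\{n,1/\eps\})$\\
Corollary~\ref{cor:exact}, exact, $m\ge(2\log_2n)^{1/c}$ & $O(1)$\\
\bottomrule
\end{tabular}
\caption{Bounds for $m\ge11$, $\|C\|_\infty=1$ and $\eps\le1$.}\label{tab:compare}
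\end{table}

Table~\ref{tab:compare} compares our results with earlier ones.
Theorem~\ref{thm:main} improves on each first-order bound in the table for every
$m\ge11$. In the regime of Corollary~\ref{cor:exact}, it improves on all the
listed bounds at every accuracy, and by Lemma~\ref{lem:lower} no Las Vegas
algorithm is faster by more than a constant factor.

The result has limits. We claim nothing for MOT with $m\le10$. For fixed $m$ and
inverse-polynomial $\eps$ well below $n^{-1/2}$, the interior point bound is
better than ours. Our algorithm is randomized, whereas that of \cite{TDGU20} is
deterministic, and Lemma~\ref{lem:envelope} uses bitwise operations on index-sized
words. Lastly, $c$ is small and the implied constants are very large, so the
result is asymptotic and we report no experiments.

\section{Conclusions}\label{sec:conclusions}

Once the number of marginals exceeds a fixed power of $\log n$, solving an MOT
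problem exactly costs no more, up to a constant factor, than reading its cost
tensor. That cost is paid only once, since later instances with the same tensor
take sublinear time. The reason is that every cost tensor lies almost everywhere
above an envelope that can be evaluated quickly, and a nearly feasible dual point
rarely rises above this envelope.

We leave open whether worst-case instances can be solved exactly in time $O(n^m)$
for fixed $m$, and whether Corollary~\ref{cor:exact} can be made deterministic.

\end{document}
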